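# An Error Floor for Distributed Compressed Sensing with an Uncertain Sparse Basis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed compressed sensing, $J$ signals of length $N$ with a common support of size $K$ and i.i.d. Gaussian coefficients can all be recovered from $K$ measurements each when $J$ is large, provided the decoder knows the sparse basis. We show that no number of sensors can replace this knowledge. For complex signals, a uniformly random unknown basis and any $J\ge N$, every complex-linear encoder with $JK$ outputs, distributed or not, leaves an expected total squared error of at least $K(N-K)/3$. A simple encoder attains $K(N-K)$. For real signals and $K$ Gaussian measurements per sensor, with $N\ge 2K$ and $J$ above a constant multiple of $N$, the optimal total error is of order $NK$, and some sensor retains a constant error. In that setting, with $N$ and $K$ fixed, all sensors can be recovered with vanishing error if and only if the basis is known to within $o(1/J)$. For arbitrary real linear encoders with $JK$ outputs we prove a constant floor.**

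## I. INTRODUCTION

When many signals share a structure, the cost of finding that structure can be spread among them. One expects the cost to disappear as the ensemble grows. This paper gives a case in which the total cost stays fixed.

### A. Sensing at the oracle rate

Duarte, Sarvotham, Baron, Wakin and Baraniuk [1], [2] studied ensembles whose members use the same $K$ vectors of a known orthonormal basis $\Psi$, the model JSM-2. For Gaussian coefficients and measurements, their one-step greedy algorithm (OSGA) finds the support as $J\to\infty$. Consequently $K$ measurements per sensor recover every signal, while fewer do not [1, Theorem 2].

Since the measurement count cannot be lowered, we ask whether the hypothesis on $\Psi$ can be weakened. The sensors never use $\Psi$. Moreover, the span of the active basis vectors can be estimated consistently from one measurement per sensor [3]. It is therefore plausible that a large network could learn the basis and approach the oracle's zero error.

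### B. Sensing with an uncertain basis

We show that it cannot. Throughout, the coefficients are i.i.d. Gaussian and there is no noise.

- For complex signals with a uniformly random basis and $J\ge N$, the least expected total squared error over all complex-linear encoders with $JK$ outputs lies between $K(N-K)/3$ and $K(N-K)$ (Theorem 1).
- For real signals, one unknown rotation angle in a fixed interval forces a constant total error on every linear encoder with $JK$ outputs (Theorem 2).
- For the real Gaussian scheme of [1], with $N\ge2K$ and $J/N$ large enough, the optimal total error is of order $NK$, and the worst sensor's error is bounded below (Theorems 3 and 4). For fixed $N$ and $K$, the tolerable basis error is exactly $o(1/J)$ (Corollary 1).

Basis mismatch and unknown bases were studied in [4] and [5]. With an unknown basis, the ensemble is a matrix of rank $K$. More than $JK+K(N-K)$ generic measurements determine such a matrix almost surely [6]. Below that count, dimension arguments exclude exact recovery, but they allow the error to vanish as $J$ grows. The minimax lower bound of [7] is proportional to the noise variance and gives nothing here.

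The guarantee for column-wise sensing in [8] requires at least a constant multiple of $\max(K,\log J,\log N)$ measurements per sensor. The results of [3], and of [9] for noisy multitask regression, estimate the subspace at rate $J^{-1/2}$. We know of no earlier noiseless error floor that is uniform in $J$ for this model.

Section II fixes the model. Section III treats arbitrary encoders, Section IV treats Gaussian measurements, and Section V concludes.

## II. SIGNAL MODEL

Let $1\le K<N$, let $\Omega$ be the common support, and let $U=\Psi_\Omega$. The signals are $x_j=U\theta_j$, where the $\theta_j$ are independent standard Gaussian vectors. We write
$$X=[x_1,\dots,x_J]=U\Theta,\qquad L=N-K,\qquad D=KL.$$
All quantities are real except in Section III-A. There $\Psi$ is unitary and the entries of $\Theta$ are circular Gaussian with unit variance.

An *encoder* is a linear map $\mathcal M$ applied to $X$. It is known to the decoder and chosen independently of $(\Psi,\Theta)$. It may mix different signals. A *decoder* is a measurable function $\hat X$ of $\mathcal M$ and $\mathcal MX$. Its *total error* is
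$$|\hat X-X|^2=\sum_j|\hat x_j-x_j|^2 .$$
We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The constants $c,C>0$ are absolute, and $c_\delta,C_\delta$ depend only on $\delta$.

## III. CONVERSE BOUNDS FOR ARBITRARY ENCODERS

In this section we condition on the encoder and treat it as fixed.

### A. Complex signals

Complex coefficients are natural in the array processing and MIMO applications that motivate JSM-2.

**Theorem 1:** *Let $\Psi$ be a Haar unitary matrix unknown to the decoder. Let $J\ge N$ and $0\le r<D$. For every complex-linear encoder with at most $JK+r$ outputs and every decoder,*
$$\mathbb E|\hat X-X|^2\ \ge\ \frac{(D-r)^2}{3D-r}.$$
*For $r=0$ the bound is $D/3$, and some encoder and decoder attain $D$.*

Thus a fixed fraction of the $D$ parameters of the subspace is paid for in lost signal energy, however large the network.

The proof applies an inequality of van Trees type [10] on the manifold of ensembles consistent with the data. The curvature of this manifold depends on the encoder, but its average is bounded by a degree that does not. Expressing curvature integrals through degrees is a classical idea in complex geometry [11].

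*Proof:* For attainability, measure $K$ signals in full, which reveals the span of $U$. Measure the first $K$ entries of $J-N$ other signals, which determines them almost surely. Estimate the remaining $N-K$ signals by zero. This uses $JK$ outputs and has expected error $D$.

For the converse, let $\mathcal V$ be the connected complex manifold of $N\times J$ matrices of rank $K$. Its dimension is $JK+D$. We write $\mathrm{Lev}f$ for the complex Hessian $(\partial_a\bar\partial_bf)$ and use two standard facts:

- If $p$ is holomorphic, vector-valued and nonzero, then $\mathrm{Lev}\log|p|^2\succeq0$, with equality for scalar $p$.
- On a Kähler manifold, the Laplacian $\nabla^2f$ is four times the trace of $\mathrm{Lev}f$ in an orthonormal basis. This applies to Grassmannians and to complex submanifolds of Euclidean space.

*Step 1: The fibers.* Let $m\le JK+r$ be the maximal rank of $\mathcal M$ on a tangent space of $\mathcal V$. Choose $m$ outputs that have rank $m$ at some point, and hence almost everywhere. By Sard's theorem, almost every level set $\mathcal F\subset\mathcal V$ of these outputs consists of regular points. It is then a complex manifold of dimension
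$$q=JK+D-m\ge D-r.$$
By maximality of $m$, the other outputs have zero derivative along $\mathcal F$. So $\hat X$ is locally constant on $\mathcal F$.

*Step 2: The conditional density.* A tangent vector to $\mathcal V$ splits orthogonally as $U\dot\Theta+U_\perp Z\Theta$. The map $Z\mapsto Z\Theta$ has real Jacobian $\det(\Theta\Theta^*)^L$. Hence the density of $X$ with respect to volume on $\mathcal V$ is proportional to $e^{-|X|^2}\det(\Theta\Theta^*)^{-L}$.

Near a given point, pass to its singular bases and use the holomorphic coordinates $(Y,S,Z)$ given by
$$X=GSH,\qquad G=\begin{bmatrix}I\\Y\end{bmatrix},\qquad H=[\,I\ \ Z\,].$$
Here $S$ is $K\times K$, $Y$ is $L\times K$, and $Z$ is $K\times(J-K)$. We have
$$\det(\Theta\Theta^*)=|\det S|^2\det(G^*G)\det(HH^*).$$

The tangent space depends only on the column and row spaces of $X$. It has a basis consisting of the matrices $GE$ and $\left[\begin{smallmatrix}0\\E'\end{smallmatrix}\right]H$, where $E$ and $E'$ range over the matrix units of sizes $K\times J$ and $L\times K$. Let $\omega(Y,Z)$ be the wedge product of this basis. The projection of $\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$ orthogonally to the range of $G$ has Gram matrix $(I+YY^*)^{-1}$, with determinant $1/\det(G^*G)$. Therefore
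$$|\omega|^2=\det(G^*G)^{J-K}\det(HH^*)^{L}.\tag{1}$$

Let $p(Y,Z)$ be the contraction of $\omega$ with the $m$ chosen outputs. It is holomorphic. By the Cauchy–Binet formula, the real coarea factor of these outputs is $|p|^2/|\omega|^2$. The conditional density on $\mathcal F$ is thus proportional to $e^{-\psi}$, where
$$\psi=|X|^2+L\log|\det S|^2-(J-N)\log\det(G^*G)+\log|p|^2 .$$
The second term has zero complex Hessian. The third has a negative semidefinite one, since $J\ge N$ and $\det(G^*G)$ is the squared norm of the vector of maximal minors of $G$.

The form $\mathrm{Lev}\log|p|^2\succeq0$ does not depend on the chart, because a change of chart multiplies $\omega$ by a nonvanishing holomorphic scalar. Let $\Gamma$ be its trace over the whole tangent space of $\mathcal V$. Its trace over the tangent space of $\mathcal F$ is no larger, so
$$\nabla^2_{\mathcal F}\,\psi\le4(q+\Gamma).\tag{2}$$

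*Step 3: The average curvature.* We show that $\mathbb E\Gamma\le2D$. At the center of the chart, $S=\mathrm{diag}(s_i)$ and $Y=Z=0$. The coordinate directions are orthogonal there, and those of $Y_{li}$ and $Z_{il}$ have length $s_i$. Let $u_{li}$ and $v_{il}$ be the corresponding diagonal entries of $\mathrm{Lev}\log|p|^2$. Then
$$\Gamma=\sum_{i=1}^K s_i^{-2}\Big(\sum_{l=1}^{L}u_{li}+\sum_{l=1}^{J-K}v_{il}\Big).$$
The $u_{li}$ and $v_{il}$ depend only on the two singular bases. By unitary invariance, we may take these bases to be Haar distributed, independent of each other and of the $s_i$.

For $\epsilon>0$, the function
$$f_\epsilon=\log(|p|^2+\epsilon|\omega|^2)-\log|\omega|^2$$
is smooth on the product of the Grassmannians of column spaces and row spaces. Both factors are compact, so its Laplacian in either factor has mean zero. Within a factor, all diagonal entries of $\mathrm{Lev}f_\epsilon$ have the same mean, by permutation of the basis vectors. Each therefore has mean zero.

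By (1), the diagonal entries of $\mathrm{Lev}\log|\omega|^2$ at the center equal $J-K$ in the $Y$ directions and $L$ in the $Z$ directions. The first term of $f_\epsilon$ has a positive semidefinite complex Hessian. Fatou's lemma as $\epsilon\to0$ gives $\mathbb Eu_{li}\le J-K$ and $\mathbb Ev_{il}\le L$.

The complex inverse Wishart mean is $\mathbb E\sum_is_i^{-2}=K/(J-K)$. Hence
$$\mathbb E\Gamma\le\frac K{J-K}\cdot2L(J-K)=2D.\tag{3}$$

*Step 4: Integration by parts.* Let $\zeta\in[0,1]$ be the product of two piecewise linear cutoffs. One rises from 0 to 1 as $s_{\min}=\min_i s_i$ goes from $\epsilon$ to $2\epsilon$. The other falls from 1 to 0 as $|X|$ goes from $1/\epsilon$ to $2/\epsilon$. Then $\zeta$ is Lipschitz and has compact support in each fiber. With gradients taken along fibers,
$$\mathbb E|\nabla\zeta|^2\le2\epsilon^2+8\,\mathbb E\big[s_{\min}^{-2}\mathbf 1\{s_{\min}\le2\epsilon\}\big]\longrightarrow0 .$$

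On each fiber, integration by parts gives
$$\mathbb E_{\mathcal F}\,\zeta^2|\nabla\psi|^2=\mathbb E_{\mathcal F}\,\zeta^2\nabla^2\psi+2\,\mathbb E_{\mathcal F}\,\zeta\langle\nabla\zeta,\nabla\psi\rangle .$$
Apply (2) and Cauchy–Schwarz, solve the resulting quadratic inequality, and average over fibers. With (3), this gives
$$\|\zeta\nabla\psi\|_{L^2}\le2\sqrt{q+2D}+2\|\nabla\zeta\|_{L^2}.$$

Now let $f=|X-\hat X|^2$, which we may assume has finite mean. Along fibers, $\nabla^2f=4q$ and $|\nabla f|\le2\sqrt f$. A second integration by parts gives
$$4q\,\mathbb E\zeta^2=\mathbb E\langle\nabla f,\zeta^2\nabla\psi-2\zeta\nabla\zeta\rangle\le2\sqrt{\mathbb Ef}\,\Big(2\sqrt{q+2D}+4\|\nabla\zeta\|_{L^2}\Big).$$
Letting $\epsilon\to0$ yields $\mathbb Ef\ge q^2/(q+2D)$. This expression increases with $q$, and $q\ge D-r$. ∎

### B. Real signals

Step 3 relies on complex structure. Over the reals we obtain a smaller floor, which needs far less uncertainty.

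**Theorem 2:** *Let the decoder know $\Omega$ and an orthonormal basis $\Psi_0$. Obtain $\Psi$ by rotating $\Psi_0$ through an angle $\alpha$ in a known plane spanned by one active and one inactive basis vector. Let $\alpha$ have density $w(\alpha)=\rho^{-1}\cos^2(\pi\alpha/(2\rho))$ on $[-\rho,\rho]$. For every real linear encoder with at most $JK$ outputs and every decoder,*
$$\mathbb E|\hat X-X|^2\ge\Big(8+\frac{\pi}{\rho\sqrt J}\Big)^{-2}.$$

*Proof:* Write $X=\mathcal U(\alpha)\theta$, where $\theta\in\mathbb R^{JK}$ and $\mathcal U$ is an isometry. There is a coordinate projector $\Pi$ of rank $J$ such that
$$\mathcal U^T\mathcal U'=0,\qquad \mathcal U'^T\mathcal U'=\Pi,\qquad\mathcal U''=-\mathcal U\Pi .$$
Pad the encoder with zero outputs so that $F=\mathcal M\mathcal U$ is square. If $\det F\equiv0$, a standard Gaussian component of $\theta$ is unobserved even given $\alpha$, so the error is at least 1. Otherwise $\det F$ has finitely many zeros in $[-\rho,\rho]$.

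Away from these zeros, put $R=F^{-1}F'$, so that $R'=-R^2-\Pi$. Let dots denote derivatives in $\alpha$ with the data $F\theta$ held fixed. Then
$$\dot\theta=-R\theta,\qquad\dot X=(\mathcal U'-\mathcal UR)\theta,\qquad\ddot X=-2(\mathcal U'-\mathcal UR)R\theta .$$
The score of the data is $s=\theta^TR\theta-\mathrm{tr}R$. Put $g=\mathbb E_\alpha|\dot X|^2=J+|R|^2$. The formulas above and Gaussian fourth moments give
$$\mathbb E_\alpha|\ddot X|^2\le4g^2,\quad|g'|\le2g^{3/2},\quad\mathbb E_\alpha s^4\le60g^2,\quad\mathbb E_\alpha|\dot X|^4\le3g^2 .$$
For $f=\dot X/g$, it follows that
$$\big(\mathbb E_\alpha|\dot f+sf|^2\big)^{1/2}\le2+2+180^{1/4}<8 .$$

By truncation we may assume that $\hat X$ is bounded. The function $\mu(\alpha)=\mathbb E_\alpha\langle X-\hat X,f\rangle$ then has the bounded derivative
$$\mu'=1+\mathbb E_\alpha\langle X-\hat X,\dot f+sf\rangle .$$
At a zero of $\det F$, the logarithmic derivative $\mathrm{tr}R$ has a pole. There $g\to\infty$ and $\mu\to0$, so $\mu$ extends continuously. Therefore $\int(w\mu)'=0$.

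Since $\mathbb E_\alpha|f|^2\le1/J$ and $\int w'^2/w=\pi^2/\rho^2$, Cauchy–Schwarz gives
$$1\le(\mathbb E|\hat X-X|^2)^{1/2}\big(8+\pi/(\rho\sqrt J)\big).\qquad∎$$

## IV. GAUSSIAN MEASUREMENTS

We now take the scheme of [1]. Sensor $j$ reports $y_j=\Phi_jx_j$, where the $\Phi_j$ are independent $K\times N$ standard Gaussian matrices. We assume $N\ge2K$, so that $D\ge NK/2$.

Fix an $N\times K$ matrix $V$ with orthonormal columns and an orthonormal complement $V_\perp$. Dropping the sensor index, write
$$y=Aa+Bb,\qquad A=\Phi V,\quad B=\Phi V_\perp,\quad a=V^Tx,\quad b=V_\perp^Tx .$$
The matrices $A$ and $B$ are independent and standard Gaussian. Define
$$T=V_\perp^TUU^TV,\qquad d^2=|V_\perp^TU|^2=\tfrac12|UU^T-VV^T|^2=\sum_i\sin^2\phi_i,$$
where the $\phi_i$ are the principal angles. Given $U$, we have $\mathbb Eba^T=T$, $\mathbb Eaa^T\preceq I$ and $\mathbb E|b|^2=d^2$.

For fixed symmetric $F$, fixed $Q\in\mathbb R^{K\times L}$ and fixed $b$, direct computation gives
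$$\begin{gathered}\mathbb EB^TFB=(\mathrm{tr}F)I,\qquad\mathbb EB^TQB^T=Q^T,\\ \mathbb E|B^TFBb|^2=|b|^2\big[(\mathrm{tr}F)^2+(L+1)\mathrm{tr}F^2\big].\end{gathered}\tag{4}$$
Gaussian hypercontractivity [12] implies that vector-valued polynomials $p_1,p_2$ of degree at most 3 in Gaussian variables satisfy
$$\mathbb E|p_1|^2|p_2|^2\le C\,\mathbb E|p_1|^2\,\mathbb E|p_2|^2.\tag{5}$$

### A. Ill-conditioned sensors

Both bounds below are governed by the small singular values $s_i$ of $A$. For $\lambda>0$, put $W=(AA^T+\lambda I)^{-1}$ and
$$n(\lambda)=\mathbb E\,\lambda\,\mathrm{tr}W,\qquad k(\lambda)=\#\{i:s_i^2\le\lambda\},$$
$$\kappa=\frac1K\big[\mathrm{tr}W\,\mathrm{tr}(A^TWA)+\mathrm{tr}(A^TW^2A)\big].$$

**Lemma 1:** *For $0<\lambda\le K$, both $n(\lambda)$ and $\mathbb Ek(\lambda)$ lie between $c\sqrt{K\lambda}$ and $C\sqrt{K\lambda}$. There is an absolute $\eta\in(0,1/16]$ such that $\lambda\,\mathbb E\kappa\ge c\sqrt{K\lambda}$ for $\lambda\le\eta^2K$.*

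The first assertion is a standard type of estimate for square Gaussian matrices. We include a proof for completeness.

*Proof:* Let $h(t)=t/(1+t)$, so that $n(\lambda)=\mathbb E\sum_ih(\lambda/s_i^2)$. Delete $m\ge2$ rows of $A$. Interlacing and the inverse Wishart mean give
$$n(\lambda)\le m\,\mathbb Eh(\lambda/s_{\min}^2)+K\lambda/(m-1),\tag{6}$$
which also holds trivially for $m\ge K$.

Suppose $K\lambda\le1$. For an independent standard Gaussian vector $g$, the variable $\xi=|A^{-1}g|^2$ is distributed as a ratio $\chi_K^2/\chi_1^2$ of independent variables. Integrating over the denominator shows that $\mathbb Eh(\lambda\xi)$ is of order $\sqrt{K\lambda}$. Since $h$ is concave and subadditive, $\mathbb Eh(\lambda\xi)\le n(\lambda)$. In the singular basis, $\xi\ge g_1^2/s_{\min}^2$, so $\mathbb Eh(\lambda/s_{\min}^2)\le C\,\mathbb Eh(\lambda\xi)$. Now (6) with $m=2$ gives the upper bound.

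Suppose $K\lambda>1$. The upper bound follows from (6) with $m=\lceil\sqrt{K\lambda}\rceil+1$. For the lower bound, let $g^T$ be the first row of $A$ and let $A_1$ consist of the other rows. Then
$$1/W_{11}=\lambda+\lambda g^T(A_1^TA_1+\lambda I)^{-1}g .$$
By interlacing, the mean of this quantity is at most $\lambda+1+n$. Jensen's inequality gives $n(\lambda+1+n)\ge K\lambda$. As $\lambda+1\le2\sqrt{K\lambda}$, we obtain $n\ge(\sqrt2-1)\sqrt{K\lambda}$.

Next, $\mathbb Ek(\lambda)\le2n(\lambda)$, and $n(u\lambda)\le\mathbb Ek(\lambda)+2u\,n(\lambda)$ for $0<u<1$. A small constant $u$ gives the lower bound on $\mathbb Ek$.

Finally, Gaussian integration by parts gives $\mathbb E\,\mathrm{tr}(A^TWA)=K\,\mathbb E\,\mathrm{tr}W-K\,\mathbb E\kappa$. The left side is at most $K$, so $\lambda\mathbb E\kappa\ge n(\lambda)-\lambda$. This proves the last assertion. ∎

### B. A converse for the worst sensor

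**Theorem 3:** *Let $N\ge2K$, $\delta\in(0,1)$, $\tau\in(0,1]$ and $J\ge C_\delta N$. Let the decoder know $\Omega$ and an orthonormal basis $\Psi_0$. There is a distribution on orthonormal bases satisfying*
$$|\Psi-\Psi_0|\le\tau N\sqrt K/J$$
*under which every decoder has, with probability at least $1-\delta$,*
$$\sum_j|\hat x_j-x_j|^2\ge c_\delta\tau^2NK\qquad\text{and}\qquad\max_j|\hat x_j-x_j|^2\ge c_\delta\tau^2 .$$

The mismatch shrinks as the network grows, but the error does not. The proof shows that accurate estimates at the ill-conditioned sensors would reveal more about $U$ than the data contain.

*Proof:* Let $V=(\Psi_0)_\Omega$ and $\varepsilon=N\sqrt K/J$. For a constant $\gamma=\gamma(\delta)\le1/2$ chosen below, put
$$\lambda=\tau^2\varepsilon^2/4,\qquad\Lambda=\varepsilon^2/\gamma^2,\qquad\sigma^2=\lambda/\Lambda=\tau^2\gamma^2/4 .$$
We require $J\ge N/\gamma$, so that $\Lambda\le K$ and $\lambda\le K/16$.

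*Step 1: The prior.* Let $Z$ be an $L\times K$ standard Gaussian matrix conditioned on $\|Z\|\le4\sqrt L$. This event has probability at least $1/2$, since the unconditioned norm has mean at most $2\sqrt L$. Put $T=\sqrt{\lambda/(32D)}\,Z$, with singular value decomposition $\sum_it_ie_if_i^T$. Then $t_i^2\le\lambda/(2K)$.

Choose $\phi_i\in[0,\pi/4]$ with $\sin\phi_i\cos\phi_i=t_i$. Obtain $\Psi$ from $\Psi_0$ by the rotation that turns each $Vf_i$ toward $V_\perp e_i$ through $\phi_i$. Then
$$V_\perp^TUU^TV=T,\qquad d^2\le2\sum_it_i^2\le\lambda,\qquad|\Psi-\Psi_0|\le2d\le\tau\varepsilon .$$

A ball has its largest Gaussian measure when centered at the origin. The chi-square lower tail therefore gives, for $0<\beta<1$,
$$\sup_{T_0}\Pr\big(|T-T_0|^2\le\beta^2\lambda/32\big)\le(2\beta\sqrt e)^D.\tag{7}$$

*Step 2: The information in the data.* Let $\mathcal Y=(\Phi_j,y_j)_{j\le J}$. Invariance of the prior gives $\mathbb EUU^T\preceq VV^T+(\lambda/L)V_\perp V_\perp^T$. Given $U$, the matrix $\Phi U$ has the law of $A$. The Gaussian maximum-entropy bound and concavity of $\log\det$ in $BB^T$ give
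$$I(U;\Phi,y)\le\tfrac12\mathbb E\log\frac{\det(AA^T+\lambda I)}{\det AA^T}=\tfrac12\int_0^\lambda\frac{n(t)}t\,dt\le C\sqrt{K\lambda}.$$
The sensors are independent given $U$, so $I(U;\mathcal Y)\le CJ\sqrt{K\lambda}\le CD$.

*Step 3: An estimator with side information.* Let $\Pi_j$ project onto the left singular vectors of $A_j$ with $s_i^2\le\Lambda$, and let $\mathcal I=\{j:\Pi_j\ne0\}$. Put $\bar k=\mathbb Ek(\Lambda)$. By Lemma 1, $J\bar k$ is of order $NK/\gamma$. For vectors $v_j\in\mathbb R^K$, define
$$\hat T(v)=\frac1{J\bar k}\sum_{j\in\mathcal I}B_j^T\Pi_j(y_j-A_jv_j)v_j^T .$$

Take $v_j=a_j+\sigma z_j$ with independent standard Gaussian $z_j$. Then $y-Av=Bb-\sigma Az$. Regard the sum as running over all $J$ sensors. Given $U$, its terms are independent, and by (4) each has mean $\bar kT$. With $k=\mathrm{rank}\,\Pi$, we also have
$$\mathbb E\big[|B^T\Pi(y-Av)|^2\,\big|\,A,U\big]\le\lambda\big(k^2+(L+1)k\big)+\sigma^2L\Lambda k\le2N\lambda k .$$
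Since $\mathbb E[|v|^2\mid U]\le2K$, (5) yields
$$\mathbb E|\hat T(v)-T|^2\le CNK\lambda/(J\bar k)\le C\gamma\lambda.\tag{8}$$

*Step 4: The contribution of a good decoder.* Consider the event
$$\mathcal E=\Big\{\sum_{j\in\mathcal I}|\hat x_j-x_j|^2\le\sigma^2D\Big\},$$
and for $j\in\mathcal I$ put
$$v_j'=V^T\hat x_j+\mathbf 1_{\mathcal E}V^T(x_j-\hat x_j)+\sigma z_j .$$
Given $\mathcal Y$, the vector $v'$ is the sum of a known vector, a signal of energy at most $\sigma^2D$, and independent Gaussian noise of variance $\sigma^2$. Thus $I(U;v'\mid\mathcal Y)\le D/2$, and $I(U;\mathcal Y,v')\le CD$.

We use the small-ball form of Fano's inequality (cf. [13]). If every ball of a given radius has prior mass at most $p<1$, an estimator whose input carries information $I$ attains that radius with probability at most $(I+\log2)/\log(1/p)$. By (7), we can choose $\beta=\beta(\delta)$ so that
$$\Pr\big(|\hat T(v')-T|^2\le\beta^2\lambda/32\big)\le\delta/3 .$$
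By (8), we can then choose $\gamma$ so that $\hat T(v)$ attains this radius with probability at least $1-\delta/3$. Since $v'=v$ on $\mathcal E$, we conclude that $\Pr(\mathcal E)\le2\delta/3$.

By Markov's inequality, $\#\mathcal I\le3J\bar k/\delta\le C_\delta NK$ with probability at least $1-\delta/3$. When this holds and $\mathcal E$ fails, the total error exceeds $\sigma^2D$ and some sensor has squared error above $\sigma^2D/\#\mathcal I$. ∎

### C. Recovery via reweighted subspace refinement

**Theorem 4:** *Let $N\ge2K$, $J\ge1$ and $\delta\in(0,1)$. There is a decoder that knows neither $\Psi$ nor $\Omega$ and, for every $(\Psi,\Omega)$, has total error at most $C_\delta NK$ with probability at least $1-\delta$. For fixed $\delta$, it uses polynomially many arithmetic operations and eigendecompositions.*

Theorem 3 with $\tau=1$ is therefore tight up to constants.

Given a reference $V$ independent of the sensor, we use the ridge estimate $\hat x=VA^TWy$. Its error has the orthogonal components $b$ and $(I-A^TWA)a-A^TWBb$. If $d^2\le\lambda\le K$, then
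$$\mathbb E|\hat x-x|^2\le\lambda+\mathbb E\sum_i\frac{\lambda^2+\lambda s_i^2}{(s_i^2+\lambda)^2}=\lambda+n(\lambda)\le C\sqrt{K\lambda}.\tag{9}$$
With subspace accuracy $J^{-1/2}$, this bounds the total error only by a quantity growing like $\sqrt J$. We need accuracy of order $\varepsilon=N\sqrt K/J$, and we reach it by giving increasing weight to ill-conditioned sensors.

For symmetric $Q$, let $[Q]$ be the projector onto its top $K$ eigenvectors. Put $\lambda_t=\eta^2K2^{-t}$, and let $t_*$ be the largest $t$ with $\lambda_t\ge C_2^2\varepsilon^2$. The constants $C_1$ and $C_2=C_2(\delta)$ are chosen in the proof. Split the sensors into two halves, and run Steps 1–4 on each half with fresh sensors at every use.

1) **Initialize:** For $C_\delta N$ sensors, form $z_j=\Phi_j^Ty_j/|y_j|$. If $K=1$, replace $z_j$ by zero whenever $|y_j|<1$. Set $P_0=[\sum_jz_jz_j^T]$.

2) **Reweight:** In round $t=0,\dots,t_*-1$, write $P_t=VV^T$ and set $\lambda=\lambda_t$. Take $m_t=\lceil8\log(2^{t_*-t+3}/\delta)\rceil$ batches of $J_t=\lceil C_1N\sqrt{K/\lambda}\,\rceil$ sensors. For each batch, compute
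$$\hat T=\frac{\sum_jG_j}{\sum_j\kappa_j},\qquad G_j=B_j^TW_jy_jy_j^TW_jA_j .$$

3) **Select:** Choose a batch estimate $\hat T$ that lies within $\sqrt\lambda/6$ of more than half of the batch estimates, or any estimate if none does. This is the median device of Nemirovski and Yudin [14].

4) **Update:** Form $Q=P_t+V_\perp\hat TV^T+V\hat T^TV_\perp^T$. Clip the eigenvalues of $Q-P_0$ to $[-\eta,\eta]$ and add $P_0$ back, obtaining $Q'$. Set $P_{t+1}=[Q']$.

5) **Reconstruct:** Apply the ridge estimate at each sensor, with $\lambda=\lambda_{t_*}$ and the final subspace from the other half.

*Proof of Theorem 4:* If $J\le C_\delta N$, the zero estimate has mean error $JK\le C_\delta NK$, and Markov's inequality applies. So assume that $J/N$ exceeds a sufficiently large constant depending on $\delta$. Then $t_*\ge0$ and
$$J_t\le(2C_1/C_2)\,J\,2^{-(t_*-t)/2}.$$
For large $C_2$ we have $\sum_tm_tJ_t\le J/8$, so each half has enough sensors.

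Let $P=UU^T$. By the Weyl and Hoffman–Wielandt inequalities, $[Q]$ is a nearest rank-$K$ projector to $Q$ in both of our norms. Hence passing from $Q$ to $[Q]$ at most doubles the distance to $P$.

*Initialization.* With $e=x/|x|$, we have
$$\Phi^Ty/|y|=|\Phi e|\,e+(I-ee^T)g$$
in distribution, where $g$ is standard Gaussian and independent of $(x,\Phi e)$. The vector $|\Phi e|e$ has law $\mathcal N(0,P)$. So $z$ has bounded subgaussian norm, and $\mathbb Ezz^T$ is a multiple of $I$ plus $\mu P$. For $K\ge2$, $\mu=(K-1)/K$. For $K=1$, $\mu$ is the covariance of $(\Phi e)^2$ and $\mathbf 1\{|y|\ge1\}$, a positive absolute constant.

For vectors of bounded subgaussian norm, $Cu^{-2}(N+\log(1/\delta))$ samples estimate the second moment to operator error $u\le1$ with probability at least $1-\delta/8$ [15, Remark 5.40]. Taking $u=\mu\eta/2$ gives $\|P_0-P\|\le\eta$, and hence $d^2\le\lambda_0$.

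*One batch.* Suppose $d^2\le\lambda$. Terms odd in $B$ have mean zero, so (4) gives
$$\mathbb E[G\mid A]=T\big(\mathrm{tr}W\cdot A^TWA+A^TW^2A\big).$$
Averaging over right rotations of $A$, the mean of $G$ given the singular values of $A$ is $\kappa T$. We also have
$$\mathbb E[|A^TWy|^2\mid A]\le\mathrm{tr}(A^TWA),$$
$$\mathbb E[|B^TWy|^2\mid A]\le L\,\mathrm{tr}(A^TW^2A)+\lambda\big[(\mathrm{tr}W)^2+(L+1)\mathrm{tr}W^2\big]\le2N\,\mathrm{tr}W .$$
By (5), $\mathbb E[|G|^2\mid A]\le CNK\kappa$. Given all the singular values in a batch, $\hat T$ is therefore unbiased with mean squared error at most $CNK/\sum_j\kappa_j$.

By Lemma 1, $\mathbb E\sum_j\kappa_j\ge cC_1NK/\lambda$. Since $0\le\kappa_j\le2K/\lambda$, Chebyshev's inequality shows that the sum falls below half its mean with probability at most $C/C_1$. For large $C_1$, each batch thus has $|\hat T-T|\le\sqrt\lambda/12$ with probability at least $3/4$.

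By Hoeffding's inequality, a majority of the batches meet this bound except with probability $e^{-m_t/8}$. The selected estimate then satisfies $|\hat T-T|\le\sqrt\lambda/4$. These failure probabilities sum to at most $\delta/8$ over all rounds.

*Induction.* Assume $d^2\le\lambda_t$ and $\|P_t-P\|\le4\eta$. Comparing blocks in the basis $(V,V_\perp)$ gives
$$|Q-P|^2=2|\hat T-T|^2+2\sum_i\sin^4\phi_i\le\lambda_t/8+32\eta^2\lambda_t\le\lambda_t/4 .$$
Clipping is the Frobenius projection onto a convex set that contains $P$. So $|Q'-P|\le|Q-P|$ and $\|Q'-P\|\le2\eta$. It follows that $\frac12|P_{t+1}-P|^2\le\lambda_{t+1}$ and $\|P_{t+1}-P\|\le4\eta$.

Both halves succeed with probability at least $1-\delta/2$, and $\lambda_{t_*}<2C_2^2\varepsilon^2$. Given success of one half, (9) bounds the expected total error on the other by $CJ\sqrt{K\lambda_{t_*}}\le C_\delta NK$. Markov's inequality completes the proof. ∎

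### D. Tolerance to basis mismatch

**Corollary 1:** *Fix $N\ge2K$, and let each sensor take $K$ Gaussian measurements. Suppose the decoder knows $\rho_J>0$ and an orthonormal $\Psi_0$ with $|\Psi-\Psi_0|\le\rho_J$. There are decoders for which $\max_j|\hat x_j-x_j|\to0$ in probability, uniformly over all such $\Psi$ and all $\Omega$, if and only if $J\rho_J\to0$.*

*Proof:* If $J\rho_J\not\to0$, apply Theorem 3 along a subsequence with a fixed $\tau>0$.

If $J\rho_J\to0$, run OSGA with the columns $\psi_n$ of $\Psi_0$. Its statistics $J^{-1}\sum_j\langle y_j,\Phi_j\psi_n\rangle^2$ have mean $K^2+K(K+1)|U^T\psi_n|^2$ and variance $O(1/J)$, uniformly in $U$. The quantity $|U^T\psi_n|^2$ tends to 1 for $n\in\Omega$ and to 0 otherwise. So OSGA finds $\Omega$ with probability tending to one.

For $V=(\Psi_0)_\Omega$ we have $d\le\rho_J$. By (9) with $\lambda=\rho_J^2$, the ridge estimates based on this $V$ have expected total error at most $CJ\sqrt K\rho_J\to0$. ∎

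## V. DISCUSSION AND CONCLUSIONS

At the oracle rate, a large network can find a common support at no cost in error, but it cannot do the same for a common subspace. In the Gaussian scheme, the subspace estimate improves like $1/J$ while the conditioning of the worst sensor deteriorates like $J$, and the two effects cancel.

**Real encoders:** For arbitrary real encoders we have proved only a constant floor. The order $NK$ is established for all complex-linear encoders and for the real Gaussian scheme, when $N\ge2K$. Whether it holds for every real linear encoder remains open.

**The optimal constant:** Theorem 1 leaves a factor of 3. We do not know whether any encoder improves on the one that discards $N-K$ signals in order to measure $K$ others in full.
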